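\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OOW}{\textnormal{\texttt{OOW}}\xspace}
\newcommand{\OOB}{\textnormal{\texttt{OOB}}\xspace}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\mass}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
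\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\title{Optimistic Optimization of Any Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for the maximum of a random walk whose law is unknown and arbitrary. Take any $n$ real numbers in uniformly random order. We show that a deterministic, comparison-based algorithm finds their largest partial sum \emph{exactly}, with probability $1-\delta$, after reading $\cO(\delta^{-1}\log^2(\delta n))$ partial sums. This covers every random walk, with no condition on moments, drift or symmetry. We prove a matching lower bound, which holds even for algorithms that know the law. In continuous time, the maximum of every L\'evy process can be found to accuracy $\eps$ with $\cO(\delta^{-1}\log^2(1/\eps))$ evaluations, and one L\'evy process requires that many. At any fixed small $\delta$, the order $\log^2(1/\eps)$ that \citet{grill2018} obtained for Brownian motion is thus the worst-case order over all L\'evy processes.
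\end{abstract}

\section{Introduction to distribution-free optimization of a walk}

We want to locate the maximum of a walk $S_0=0$, $S_t=X_1+\dots+X_t$, $t\le n$, while reading very little of it. An algorithm picks times one after another, observes the walk at each of them, and finally returns a time $\hat t$. It succeeds if $S_{\hat t}=M$, where $M\triangleq\max_{0\le t\le n}S_t$. Its \emph{sample complexity} is the number of evaluations it makes. Our only assumption is that the increments are \emph{exchangeable}, meaning that their joint law is invariant under permutations. Independent and identically distributed (i.i.d.) increments qualify. So does a list of numbers chosen by an adversary and then shuffled.

\medskip\noindent\textbf{Motivation }
\citet{grill2018} motivate Brownian optimization by the task of retrieving the peak of a long stored price series with few memory accesses. Their algorithm \OOB relies on a confidence bound computed from the law of the Brownian bridge. For a series with jumps, heavy tails or an unknown scale, no such bound is available. It is not even clear that a fast search exists, since a jump up followed closely by a jump down leaves no trace on a coarse grid. We ask how much of the speed of \OOB is due to the Gaussian law, and how much to the mere fact that the increments come in random order.

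\medskip\noindent\textbf{Prior work }
For Brownian motion, non-adaptive methods need polynomially many evaluations in $1/\eps$ to reach accuracy $\eps$ \citep{almharmah1996}. \citet{calvin2017} beat every polynomial rate by adapting. \OOB uses $\cO(\log^2(1/\eps))$ evaluations on average and fails with probability at most $\eps$. The lower bound of \citet{calvin2007} corresponds to order $\log(1/\eps)\log\log(1/\eps)$. For the simple symmetric walk, \citet{odlyzko1995} proved that finding the maximum with certainty takes order $\sqrt n$ evaluations on average, and that far fewer suffice if errors are tolerated; see also \citet{chassaing2003}. Each of these results concerns one known law. Dependence alone does not make the search fast: a stationary Gaussian autoregressive sequence requires order $n/\log\log n$ evaluations \citep{hajek1987}. For general L\'evy processes, \citet{gonzalez2022} simulate the \emph{law} of the maximum quickly, but they do not search a given path.

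\medskip\noindent\textbf{Our contribution }
We determine the minimax sample complexity over all walks, up to a constant factor and in both parameters. With error probability $\delta$, it is
\[
\Theta\big(\delta^{-1}\log^2(\delta n)\big).
\]
The upper bound is attained by \OOW (optimistic optimization of a walk), a beam search over dyadic intervals. The algorithmic idea is not new: ranking cells of equal size in order to dispense with a smoothness parameter is the principle of \texttt{SOO} \citep{munos2011} and \texttt{SequOOL} \citep{bartlett2019}. The new ingredient is a \emph{universal rank inequality} (Proposition~\ref{prop:rank}). For every walk and every regular grid, the probability that the maximum hides in a cell whose endpoints are not among the $R$ highest grid points is $\cO(1/R)$. To our knowledge, no polylogarithmic guarantee was previously known for general walks or general L\'evy processes.

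\medskip\noindent\textbf{Near-optimality beyond Brownian motion }
\citet{munos2011} asked for the near-optimality dimension of Brownian motion. \citet{grill2018} answered by counting near-optimal grid points with the density of the Brownian meander, and they identified this count as the obstacle to treating other processes. They had other Gaussian processes in mind. We remove the obstacle in a different direction, by bounding the count for all exchangeable increments with no density at all (Lemma~\ref{lem:near}). The proof only cuts and rearranges paths, in the tradition of combinatorial fluctuation theory \citep[Chapter~XII]{feller1971}.

\section{A rank-based algorithm for optimizing a walk}

Throughout, $\log$ is the logarithm in base~2. For an integer $b\ge1$, the \emph{cells of scale $b$} are the intervals $[jb,(j+1)b]\cap[0,n]$ with $0\le j<n/b$. A cell is \emph{full} if its length is $b$. Only the last cell can fail to be full. The \emph{score} of a cell $[s,t]$ is $\max(S_s,S_t)$.

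\OOB adds to the score a bonus that depends on the length of the cell. Cells of equal length receive the same bonus, so we can order them optimistically without knowing it. \OOW handles one scale at a time and refines a fixed number of the best cells, as shown in Algorithm~\ref{alg:oow}.

\begin{algorithm}[h]
\caption{\OOW}\label{alg:oow}
\begin{algorithmic}[1]
\STATE \textbf{Input}: length $n\ge2$, integer width $R\ge1$
\STATE \textbf{Init}: $b\gets2^{\lceil\log n\rceil}$, $\mathcal I\gets\{[0,n]\}$, evaluate $S_n$
\WHILE{$b\ge2$}
\STATE discard from $\mathcal I$ all full cells except the $2R$ with the highest scores \COMMENT{any tie-breaking}
\STATE replace each remaining cell by the cells of scale $b/2$ that it contains
\STATE evaluate $S$ at the new endpoints and set $b\gets b/2$
\ENDWHILE
\STATE \textbf{Output}: a time $\hat t$ with the highest value among $0$ and the evaluated times
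\end{algorithmic}
\end{algorithm}

\section{Guarantees: \OOW is universal and minimax optimal}

Our main result holds with one constant for all walks.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all exchangeable $X_1,\dots,X_n$ and all integers $1\le R\le n/2$, \OOW makes at most $5R\log(n/R)$ evaluations and
\[
\PP{S_{\hat t}<M}\le\frac{C\log(n/R)}{R}.
\]
\end{theorem}

It does not help to know the law, to use the observed values rather than their order, to randomize, or to count evaluations only on average.

\begin{theorem}\label{thm:lower}
There is a symmetric law on $\mathbb R$ with the following property. For every $\delta_0<1$ there is $c>0$ such that, whenever $1\le q\le cn$, any algorithm that makes at most $q$ evaluations in expectation on the i.i.d.\ walk with this law, and fails with probability at most $\delta\le\delta_0$, satisfies
\[
\delta\ge\frac{c\log^2(n/q)}{q}.
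\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Fix $\delta_0<1$ and let $2/n\le\delta\le\delta_0$. The smallest budget $q\ge1$ with which error probability $\delta$ is achievable for all exchangeable walks of length $n$ is $\Theta(\delta^{-1}\log^2(\delta n))$. The same holds for all i.i.d.\ walks.
\end{corollary}

\begin{proof}
Let $\ell=\log(\delta n)\ge1$. We may assume $C\ge1\ge c$. Take $R=\lceil C\ell/\delta\rceil$. If $R\le n/2$, apply Theorem~\ref{thm:upper} with $\log(n/R)\le\ell$. Otherwise \OOW discards nothing and makes $n<2R$ evaluations.

Conversely, suppose that $q\le c\ell^2/(5\delta)$ is enough. Since $\ell^2\le5\cdot2^{\ell/2}$, we have $n/q\ge2^{\ell/2}/c$. Theorem~\ref{thm:lower} then gives $q\ge c\ell^2/(4\delta)$, a contradiction.
\end{proof}

In continuous time we follow the formulation of \citet{grill2018}. An algorithm evaluates a process $W$ at points of $[0,1]$, and it is \emph{$(\eps,\delta)$-correct} if $\PP{\sup_{[0,1]}W-W(\hat t)>\eps}\le\delta$.

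\begin{theorem}\label{thm:levy}
There are absolute constants $C,c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For every real L\'evy process there is $\kappa\ge2$ such that, for all $\eps,\delta\in(0,1/2]$, \OOW on a suitable regular grid is $(\eps,\delta)$-correct with at most $C\delta^{-1}\log^2(\kappa/\eps)$ evaluations.
\item[(b)] There is a L\'evy process on which, for all $\eps,\delta\in(0,c]$, every $(\eps,\delta)$-correct algorithm makes at least $c\,\delta^{-1}\log^2(1/\eps)$ evaluations in expectation.
\end{enumerate}
\end{theorem}

\begin{remark}
\OOW only compares values, so Theorem~\ref{thm:upper} also applies when we observe $f(S_t)$ for an unknown strictly increasing $f$, as in exponential price models. Exchangeability survives mixing and conditioning on $S_n$. Hence walks with a randomly drawn drift or scale, and bridges, are covered too.
\end{remark}

For Brownian motion itself, the guarantee of \OOB depends on $\delta$ much more mildly than ours: it allows $\delta=\eps$ at polylogarithmic cost. We do not improve on that. Theorem~\ref{thm:levy}(b) shows that this feature cannot extend to all L\'evy processes, whereas the dependence on $\eps$ does.

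\section{Analysis and the proof of the upper bound}

We first count the near-optimal points of a shuffled walk (Lemmas~\ref{lem:arch} and~\ref{lem:near}). We then apply the count to the walk seen on a grid, whose steps are blocks of increments. An exchange of increments between two blocks turns it into the rank inequality. Below, $C$ denotes absolute constants and $C_r$ denotes constants that depend only on $r$.

Let $\xi_1,\dots,\xi_m$ be a uniformly random ordering of $m$ distinct \emph{letters}, each carrying a real value. A \emph{word} is a finite, possibly empty, sequence of letters. Its values have partial sums $s_0=0,s_1,\dots,s_\ell$. We write $\xi(s,t]$ for the word $\xi_{s+1}\cdots\xi_t$. To \emph{reflect} a word is to reverse it and negate its values. This replaces $s_i$ by $s_{\ell-i}-s_\ell$, which is the same path read backward.

\begin{definition}
The \emph{mass} $\mass{\cW_1,\dots,\cW_r}$ of $r$ families of words is the expected number of tuples $0=t_0\le t_1\le\dots\le t_r\le m$ such that $\xi(t_{i-1},t_i]\in\cW_i$ for all $i$.
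\end{definition}

Equivalently, the mass is the sum of $(m-\ell)!/m!$ over all $(w_1,\dots,w_r)\in\prod_i\cW_i$ with no repeated letter, where $\ell$ is the total length. This formula gives the first two of the following rules.
\begin{enumerate}
\item[(M1)] The mass does not change if we permute the families, or reverse all words of one family.
\item[(M2)] The mass is monotone and subadditive in each family. For a family of concatenations, $\mass{\cW\cW',\dots}\le\mass{\cW,\cW',\dots}$.
\item[(M3)] If $\cP$ is \emph{prefix-free}, meaning that none of its words is a proper prefix of another, then $\mass{\dots,\cP}\le\mass{\dots}$. If moreover every word of $\cP$ starts with a letter from a set $\cM$, then $\mass{\dots,\cP}\le\mass{\dots,\cM}$.
\end{enumerate}
Rule (M3) holds because at most one word of $\cP$ starts at any given position.

\begin{definition}
A word is a \emph{$y$-arch} if both $s_0$ and $s_\ell$ are at least $\max_is_i-y$. Let $\cA_y$ be the family of $y$-arches, and let $\Gamma_r(y)\triangleq\mass{\cA_y,\dots,\cA_y}$, with $r$ arguments.
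\end{definition}

Arches matter because the part of a walk between two points within $y$ of its maximum is a $y$-arch. Their mass is controlled by the frequency of large steps.

\begin{lemma}\label{lem:arch}
Let $y>0$, $A\ge1$ and $r\ge1$. If at least $k$ letters have absolute value at least $y/A$, then
\[
\Gamma_r(y)\le C_rA^{2r}\Big(\frac{m+1}{k+1}\Big)^r.
\]
\end{lemma}

\begin{proof}
We start with a doubling inequality, which is a finite form of the subadditivity of ladder-height renewal functions. Fix $z>0$. Let $\cP$ consist of the words with sum above $z$ that have no shorter prefix with sum above $z$. Let $\cP'$ consist of the words with sum below $-z$ that have no shorter suffix with sum below $-z$. Both $\cP$ and the reversal of $\cP'$ are prefix-free.

Take a $2z$-arch whose maximum is attained at time $i$. If $s_i>z$, remove its prefix in $\cP$, which ends no later than $i$. If $s_i-s_\ell>z$, remove its suffix in $\cP'$, which starts no earlier than $i$. What is left is a $z$-arch. Therefore
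\[
\cA_{2z}\subseteq\cA_z\cup\cP\cA_z\cup\cA_z\cP'\cup\cP\cA_z\cP'.
\]
Applying (M1)--(M3) to each argument in turn gives $\Gamma_r(2z)\le4^r\Gamma_r(z)$. Now choose the integer $d$ with $2rA<2^d\le4rA$ and set $z=2^{-d}y$. Then
\begin{equation}\label{eq:doubling}
\Gamma_r(y)\le(4rA)^{2r}\,\Gamma_r(z)\qquad\text{and}\qquad y/A>2rz.
\end{equation}

The lemma is trivial for $k=0$, so let $k\ge1$. Reflection preserves arches, so by (M1) negating all values leaves $\Gamma_r$ unchanged. We may thus assume that at least $k/2$ letters have value above $2rz$. Call these letters \emph{fatal}. Let $Z_t$ be the sum of the first $t$ values. Call a time $t$ \emph{live} if $Z_t\ge-rz$ and $\max_{s\le t}Z_s\le rz$, and let $V$ be the number of live times. All entries of a tuple counted by $\Gamma_r(z)$ are live, so $\Gamma_r(z)\le\EE{V^r}$. If a fatal letter follows a live time, then no later time is live.

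Generate the ordering from a shuffled deck, drawing the next letter from the top at live times and from the bottom at other times. The choice depends only on the letters already drawn, so the resulting ordering is uniform. If $V>u$, then none of the top $u$ cards is fatal. Hence $\PP{V>u}\le(1-k/(2m))^u$ for every integer $u\ge0$, and $\EE{V^r}\le r!\,(2m/k)^r$. We conclude with~\eqref{eq:doubling}.
\end{proof}

We now pass from arches at the start of the walk to points near its maximum. We keep the notation $Z_t$ and set $Z^*=\max_tZ_t$. We also allow an arbitrary set $\cM$ of $K$ letters to be \emph{marked}.

\begin{definition}
For $Y>0$, let $\cN(Y)\triangleq\{0\le t\le m:Z_t\ge Z^*-Y\}$ be the set of \emph{$Y$-near-optimal} times, and let $N(Y)$ be its size. Let $J(Y)$ be the number of $t$ such that $\xi_t$ is marked and $t-1$ or $t$ belongs to $\cN(Y)$.
\end{definition}

\begin{lemma}\label{lem:near}
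Let $A\ge1$, suppose that at least $k$ letters have absolute value at least $Y/A$, and put $T=(m+1)/(k+1)$. For every integer $r\ge0$,
\[
\EE{N(Y)^r}\le C_rA^{2r}T^r
\qquad\text{and}\qquad
\EE{J(Y)N(Y)^r}\le C_rA^{2r+2}\Big(1+\frac K{k+1}\Big)T^r.
\]
\end{lemma}

For i.i.d.\ steps, the number of large letters is binomial, and the first bound gives
\[
\EE{N(Y)}\le\frac{CA^2}{\PP{|Z_1|\ge Y/A}}.
\]
So on average only $\cO(1)$ points of any walk lie within one typical step of its maximum. For Brownian motion on a grid of mesh $2^{-h}$, the choice $A=Y2^{h/2}\ge1$ recovers the bound $\cO(Y^22^h)$ of \citet[Lemma~3]{grill2018}.

\begin{proof}[Proof of Lemma~\ref{lem:near}]
We omit the argument $Y$ from $\cN$, $N$ and $J$. Let $\lambda=Y(\lfloor Z^*/Y\rfloor-1)$, so that $Z^*-2Y<\lambda\le Z^*-Y$. Let $t_0$ be the first time with $Z_{t_0}\ge\lambda$. No element of $\cN$ precedes $t_0$. We claim that for any families $\cW_1,\dots,\cW_d$,
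\begin{equation}\label{eq:cut}
\EE{\#\big\{(t_1,\dots,t_d):\ t_0\le t_1\le\dots\le t_d,\ \ \xi(t_{i-1},t_i]\in\cW_i\ \forall i,\ \ Z_{t_d}\ge Z^*-2Y\big\}}\le4\mass{\cW_1,\dots,\cW_d}.
\end{equation}

To see this, fix the lengths $t_i-t_{i-1}$ and take an ordering for which the tuple with these lengths is counted. Move $\xi(t_0,t_d]$ to the front. The new ordering starts with words of $\cW_1,\dots,\cW_d$ of the given lengths. Its other letters form a walk $Z'$, started at $0$, that agrees with $Z$ up to time $t_0$. After $t_0$, it follows the part of $Z$ after $t_d$, shifted by $Z_{t_0}-Z_{t_d}\le2Y$. Hence
\[
\lambda\le\max Z'\le Z^*+2Y<\lambda+4Y.
\]
Since $\lambda$ is a multiple of $Y$, the new ordering leaves at most four possibilities for it. Each of them determines $t_0$, as the first time at which $Z'\ge\lambda$, and so determines the old ordering. The map is therefore at most four-to-one. Summing over the lengths proves~\eqref{eq:cut}.

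Any $r\ge1$ sorted elements of $\cN$ cut the walk after $t_0$ into $r$ consecutive $2Y$-arches. Thus $\EE{N^r}\le4\,r!\,\Gamma_r(2Y)$, and Lemma~\ref{lem:arch} gives the first bound.

For the second bound, by reflection it suffices to treat the marked letters that \emph{follow} a time of $\cN$. Their number is at most $1+J'$, where $J'$ counts the $t\in\cN$ such that $t<\max\cN$ and $\xi_{t+1}$ is marked. For such a $t$, let $t'$ be the first time after $t$ with $Z_{t'}\ge Z_t-Y$. The next element of $\cN$ satisfies this inequality. Hence $t'$ exists, no element of $\cN$ lies strictly between $t$ and $t'$, and $Z_{t'}\ge Z^*-2Y$. Let $\cR$ be the family of words that start with a marked letter and whose only nonempty prefix with sum at least $-Y$ is the whole word. It is prefix-free and contains $\xi(t,t']$.

Now take $t$, $t'$ and $r$ sorted elements of $\cN$. They cut the walk after $t_0$ into $r+1$ words of $\cA_{2Y}$ and one word of $\cR$, and the latter has $r+1$ possible positions. By~\eqref{eq:cut}, (M1) and (M3),
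\[
\EE{J'N^r}\le4\,(r+1)!\,\mass{\cM,\underbrace{\cA_{2Y},\dots,\cA_{2Y}}_{r+1}}
\le C_rA^{2r+2}\,\frac Km\Big(\frac m{\max(k,1)}\Big)^{r+1}.
\]
In the last step we conditioned on the first letter and applied Lemma~\ref{lem:arch} to the other $m-1$. The right side is at most $C_rA^{2r+2}T^rK/(k+1)$. Adding $\EE{N^r}$ completes the proof.
\end{proof}

In our application, the letters are the $m$ consecutive \emph{blocks} of length $b$ in a uniformly random ordering of $mb$ labelled numbers. The blocks are dependent, but counts of blocks still concentrate. This follows from a Brascamp--Lieb inequality on the symmetric group \citep{carlen2006,barthe2011}, whose semigroup proof we recall.

\begin{lemma}\label{lem:conc}
Fix a property of blocks. Let $K$ be the number of blocks that have it, and let $\mu=\EE{K}$. For all real $\theta$ and all integers $r\ge1$,
\[
\EE{e^{\theta K}}\le\exp\Big(\frac\mu2(e^{2\theta}-1)\Big),\qquad
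\EE{K^r}\le C_r\max(\mu,\mu^r),\qquad
\EE{(1+K)^{-r}}\le\frac{C_r}{(1+\mu)^r}.
\]
\end{lemma}

\begin{proof}
For a function $f$ of the ordering, let $\mathsf Lf$ be its average change when two random positions are swapped. This equals its average change when two random labels are swapped. Hence $\mathsf L$ preserves the functions that depend only on block $j$. Let $g_j=e^{2\theta}$ if block $j$ has the property, and $g_j=1$ otherwise. Put $u_j=e^{t\mathsf L}g_j$ and $F=\prod_ju_j^{1/2}$.

A swap of two positions multiplies each $u_j$ by a factor $\rho_j$, and at most two of these factors differ from $1$. The arithmetic--geometric mean inequality gives $\prod_j\rho_j^{1/2}-1\le\frac12\sum_j(\rho_j-1)$, so
\[
\mathsf LF\le\frac F2\sum_j\frac{\mathsf Lu_j}{u_j}=\partial_tF.
\]
As $\EE{\mathsf LF}=0$, the mean of $F$ is nondecreasing in $t$. Comparing $t=0$ with $t\to\infty$ yields $\EE{e^{\theta K}}\le\big(1+(e^{2\theta}-1)\mu/m\big)^{m/2}$, which implies the first bound.

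For the second bound, use $K^r\le r!\,(e^K-1)$ if $\mu\le1$, and $K^r\le r!\,\mu^re^{K/\mu}$ if $\mu>1$. For the third, the choice $\theta=-1$ gives $\PP{K\le\mu/4}\le e^{-\mu/6}$, so $\EE{(1+K)^{-r}}\le e^{-\mu/6}+(1+\mu/4)^{-r}$.
\end{proof}

We also need to relate the inside of a block to its sum. The maximal inequality of \citet{pruss1998} states that there is an absolute constant $c_0\ge1$ such that, for exchangeable $X_1,\dots,X_{2b}$ and all $x\ge0$,
\begin{equation}\label{eq:pruss}
\PP{\max_{t\le2b}|S_t|>x}\le c_0\,\PP{|S_b|>x/c_0}.
\end{equation}

\begin{definition}
Let $n=mb$. A cell of scale $b$ is \emph{hiding} if it contains a maximizer of $S$ and its score is less than $M$. Its \emph{deficit} is $M$ minus its score. Its \emph{rank} is the number of $j\in\{0,\dots,m\}$ such that $S_{jb}$ is at least its score.
\end{definition}

A hiding cell contains both a steep rise and a steep fall. In the next proof we move one of the two into a quiet block. There are many ways to do this and, by Lemma~\ref{lem:near}, few ways to undo it.

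\begin{proposition}[Rank inequality]\label{prop:rank}
There is an absolute constant $C$ such that, for all integers $m,b,R\ge1$ and all exchangeable $X_1,\dots,X_{mb}$,
\[
\PP{\text{some hiding cell of scale $b$ has rank greater than $R$}}\le C/R.
\]
\end{proposition}

\begin{proof}
Ranks are at most $m+1$, so we may assume $2\le R\le m$. By exchangeability, we may also assume that the increments are a uniformly random ordering of fixed labelled numbers. We take the blocks as letters and their sums as values, so that $Z_j=S_{jb}$. Given the set of blocks, each with its internal order, the order of the blocks is uniform. We apply Lemma~\ref{lem:near} under this conditioning.

\medskip\noindent\emph{Step 1: grouping the deficits.}
The \emph{oscillation} of a block is its largest partial sum minus its smallest. Let $p(x)$ be the probability that a given block has oscillation at least $x$. There are finitely many possible deficits $h$, and each satisfies $h>0$ and $p(h)>0$. For $i\ge0$, let class $i$ consist of those with $2^{-i-1}<p(h)\le2^{-i}$. Let $E_i$ be the event that some hiding cell has its deficit in class $i$ and rank greater than $R$.

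Fix a nonempty class $i$, with smallest element $y$ and largest element $Y$. Write $p=2^{-i}$ and $\mu=mp$. Since $Z^*\le M$, the event $E_i$ implies $N(Y)>R$. Mark the blocks of oscillation at least $y$ and let $K$ be their number, so that $\EE{K}\le\mu$. Let $k$ be the number of blocks whose sum has absolute value at least $Y/(3c_0)$. A block of oscillation at least $Y$ has a partial sum of absolute value greater than $Y/3$. Hence~\eqref{eq:pruss} gives $\EE{k}\ge\mu/(2c_0)$. By Lemma~\ref{lem:conc},
\begin{equation}\label{eq:moments}
\EE{K^r}\le C_r\max(\mu,\mu^r)\qquad\text{and}\qquad\EE{(k+1)^{-r}}\le C_r(1+\mu)^{-r}.
\end{equation}
For $i\le3$ we have $\mu\ge m/8$, so Lemma~\ref{lem:near} already gives $\PP{E_i}\le\EE{N(Y)^2}/R^2\le C/R^2$.

It remains to treat the nonempty classes $i\ge4$, if there are any. Let $y_*$ be the smallest deficit in these classes, so that $p(y_*)\le1/16$. Let $\Omega$ be the event that at least $m/2$ blocks have oscillation below $y_*$. Lemma~\ref{lem:conc} with $\theta=1$ gives
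\begin{equation}\label{eq:omega}
\PP{\Omega^c}\le\exp\Big(-\frac m2+\frac{m(e^2-1)}{32}\Big)\le e^{-m/4}\le\frac4R.
\end{equation}
On $\Omega$, for every class $i\ge4$, at least $m/2$ blocks are unmarked.

\medskip\noindent\emph{Step 2: the exchange.}
Fix $i\ge4$. Let $E_i^+$ be the event that $N(Y)>R$ and that some cell $[s,s+b]$ containing a maximizer satisfies
\[
S_s\le S_{s+b}\qquad\text{and}\qquad y\le M-S_{s+b}\le Y.
\]
Define $E_i^-$ in the same way with the two endpoints interchanged. Then $E_i\subseteq E_i^+\cup E_i^-$. Reflection turns $E_i^-$ into $E_i^+$ for the negated numbers, and it preserves the oscillations and absolute sums of the blocks. So it suffices to bound $\PP{E_i^+\cap\Omega}$.

Take an ordering in $E_i^+\cap\Omega$, and let $[s,s+b]$ be the first cell as above. It corresponds to block number $a=s/b+1$, which is marked. Define
\[
\lambda=Y\Big\lfloor\frac{M-S_s}Y\Big\rfloor
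\qquad\text{and}\qquad
\sigma=\min\big\{t\ge s:\ S_t-S_s\ge\max(y,\lambda)\big\}.
\]
Since $M-S_s\ge\max(y,\lambda)$, the time $\sigma$ comes no later than a maximizer in the cell. Split the block at $\sigma$ into a head and a tail. The sum of the head is at least $y$ and lies in $[\lambda,\lambda+Y)$. The tail contains the fall from $M$ to $S_{s+b}$, so its oscillation is at least $y$. Its sum lies in $[-Y,Y]$, because $S_\sigma$ and $S_{s+b}$ both lie in $[M-Y,M]$.

Choose any unmarked block $a'$, and exchange the tail with the final segment of block $a'$ of the same length. That segment has its sum in $(-y,y)$. The new ordering has three properties.
\begin{enumerate}
\item[(i)] Blocks $a$ and $a'$ are both marked, since one contains the head and the other the tail.
\item[(ii)] Every $Z_j$ has changed by at most $2Y$, so the new $\cN(5Y)$ contains the old $\cN(Y)$. In particular, it contains $a$ and has more than $R$ elements.
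\item[(iii)] The sum of block $a$ lies in $(\lambda-Y,\lambda+2Y)$.
\end{enumerate}
We count the ways to undo the exchange, given only the new ordering. By (i) and (ii), there are at most $J(5Y)$ choices for $a$ and at most $K$ for $a'$. By (iii), there are then at most three choices for $\lambda$. The head has not changed, so $\lambda$ determines its length: it is the first time at which the partial sums of block $a$ reach $\max(y,\lambda)$. This determines the old ordering. Each old ordering admits at least $m/2$ choices of $a'$, and double counting gives
\begin{equation}\label{eq:swap}
\PP{E_i^+\cap\Omega}\le\frac6m\,\EE{K\,J(5Y)\,\one\{N(5Y)>R\}}.
\end{equation}

\medskip\noindent\emph{Step 3: summing over the classes.}
For $r\in\{0,2\}$, bound the indicator in~\eqref{eq:swap} by $(N(5Y)/R)^r$. The set of blocks determines $K$ and $k$, so Lemma~\ref{lem:near} with $A=15c_0$ yields
\[
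\PP{E_i^+\cap\Omega}\le\frac Cm\,\EE{K\Big(1+\frac K{k+1}\Big)\Big(\frac{m+1}{(k+1)R}\Big)^r}.
\]
First take $r=0$. If $\mu\le1$, the expectation is at most $\EE{K+K^2}\le C\mu$. If $\mu>1$, it is at most $C\mu$ by~\eqref{eq:moments} and the Cauchy--Schwarz inequality. So the probability is always at most $Cp$.

When $p\ge1/R$, we have $\mu\ge1$, and we take $r=2$. The same two tools bound the expectation by $C\mu\,(m/(\mu R))^2$, so the probability is at most $C/(pR^2)$. Consequently,
\[
\sum_{i\ge4}\PP{E_i\cap\Omega}\le C\sum_{i:\,2^i>R}2^{-i}+\frac C{R^2}\sum_{i:\,2^i\le R}2^i\le\frac{4C}R.
\]
Adding~\eqref{eq:omega} and the classes $i\le3$ proves the proposition.
\end{proof}

The main theorem now follows from a union bound over the scales.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The iterations with $b\ge n/(2R)$ evaluate points of a single grid of mesh at least $n/(4R)$, so together they use at most $4R$ evaluations. There are at most $\log(n/(2R))$ other iterations, and each uses at most $2R+1$ evaluations. Including $S_n$, the total is at most $1+4R+3R\log(n/(2R))\le5R\log(n/R)$.

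Suppose that \OOW fails, so that no maximizer is evaluated. Follow a nested sequence of cells, one at each scale, that contain a fixed maximizer. The maximizer is an endpoint of the cell of scale $1$, so one of these cells is discarded at some scale $b\ge2$. That cell is full and its endpoints were evaluated. It is therefore a hiding cell for the walk restricted to $[0,mb]$, where $m=\lfloor n/b\rfloor$.

Counting itself, at least $2R+1$ full cells have a score at least as high as its own. Each grid point is an endpoint of at most two cells, so its rank exceeds $R$. We also have $b<n/(2R)$. There are at most $\log(n/R)$ such scales, and Proposition~\ref{prop:rank} bounds the probability at each of them by $C/R$.
\end{proof}

\section{A hard process and the proofs of optimality}

A hard instance should have, at every scale, jumps that can cancel exactly between two evaluations. For $j\in\mathbb Z$, let $D_j$ be the difference of two Poisson processes of rate $2^{-j}$, all these Poisson processes being independent. Define
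\[
H(t)\triangleq\sum_{j\in\mathbb Z}2^jD_j(t).
\]
On a bounded interval, only finitely many terms with $j\ge0$ are nonzero. The terms with $j<0$ are martingales with summable standard deviations, so the series converges uniformly there, almost surely. Thus $H$ is a symmetric L\'evy process, and $t\mapsto2H(t/2)$ has the same law as $H$. Its L\'evy measure is infinite, so $H(t)$ has no atoms for $t>0$ \citep[Theorem~27.4]{sato1999}.

Jumps larger than $x$ in absolute value occur at rate at most $4/x$. The other jumps form a martingale with variance at most $4xt$ at time $t$. Kolmogorov's maximal inequality therefore gives
\begin{equation}\label{eq:tail}
\PP{\sup_{u\le t}|H(u)|\ge x}\le\frac{8t}x.
\end{equation}

The hard walk is $S_t=H(t)$ for $t=0,\dots,n$. Its values are almost surely distinct, and we write $\tau$ for its maximizer. We first show that, at most scales, the walk stays high on one side of $\tau$.

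\begin{definition}
Given $B\ge1$, an integer $b$ is \emph{good} if one of the intervals $[\tau-b,\tau]$ and $[\tau,\tau+b]$ lies in $[0,n]$ and satisfies $S_t>M-Bb$ at all of its integer points.
\end{definition}

\begin{lemma}\label{lem:good}
Every integer $1\le b\le n/2$ is good with probability at least $1-64/B$.
\end{lemma}

\begin{proof}
We use Feller's path decomposition (\citealp[Section~XII.8]{feller1971}; \citealp{bertoin1993}; \citealp[Lemma~2.1]{pitman2020}). Form one walk from the increments $X_t$ with $S_t>0$, and another from the numbers $-X_t$ with $S_t<0$, each in the original order. For exchangeable increments with distinct partial sums, this pair of walks has the same law, lengths included, as
\[
\big((M-S_{\tau-i})_{0\le i\le\tau},\ (M-S_{\tau+i})_{0\le i\le n-\tau}\big).
\]
By induction on $t$, once the first $t$ increments have been allocated, the two walks are at
\[
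\max(S_t,0)+\Delta_t\quad\text{and}\quad\max(-S_t,0)+\Delta_t,
\qquad\text{where}\quad
\Delta_t=\sum_{u=1}^t|S_{u-1}|\,\one\{S_{u-1}S_u<0\}.
\]
A change of sign requires $|X_u|\ge|S_{u-1}|$, so by~\eqref{eq:tail} each term of $\Delta_t$ has mean at most $8$. Hence $\PP{\Delta_{2b}\ge Bb/2}\le32/B$. By~\eqref{eq:tail} again, $\PP{\max_{t\le2b}|S_t|\ge Bb/2}\le32/B$. Outside these two events, both walks stay below $Bb$ while the first $2b$ increments are allocated. One of them receives at least $b$ of these increments.
\end{proof}

Now consider an algorithm that evaluates $H$ at finitely many points of $[0,n]$, among them $n$ and its output $\hat t$. With each evaluation at a time $t$, we reveal the whole vector $(D_j(t))_{j\in\mathbb Z}$. Let $\cF$ be the $\sigma$-field generated by the revealed data and the random seed. The evaluated times and $0$ divide $[0,n]$ into \emph{gaps}.

Given $\cF$, the paths of the $D_j$ are independent across gaps and across $j$, and each has the law of $D_j$ conditioned on its values at the two ends of the gap. This follows by induction on the number of evaluations, from the Markov property and the fact that each decision depends only on the seed and on earlier data.

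The algorithm fails exactly when some gap contains a value that is too high compared with $H(\hat t)$. Let $p_g$ be the conditional probability of this for gap $g$. The conditional probability of success is $\prod_g(1-p_g)$, and $1-\prod_g(1-p_g)\ge\big(\sum_gp_g\big)\prod_g(1-p_g)$. Hence
\begin{equation}\label{eq:fail}
\PP{\text{failure}}\ge\mathbb E\Big[\one\{\text{success}\}\sum_gp_g\Big].
\end{equation}
The next lemma shows that no data can rule out a spike in a gap.

\begin{lemma}\label{lem:spike}
Let $[s,t]$ be a gap of length $\ell$, and let $2^j\ge\ell$. Given $\cF$, with probability at least $(\ell2^{-j})^2/64$, some $u\in[s,t]$ satisfies
\[
H(u)\ge\frac{H(s)+H(t)}2+2^{j-1}.
\]
If $s$ and $t$ are integers and $\ell\ge2$, the same holds with $u$ required to be an integer.
\end{lemma}

\begin{proof}
Let $v=\ell/2$, or $v=\lfloor\ell/2\rfloor$ in the integer case. For $i\in\mathbb Z$, put
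\[
V_i=\big(D_i(s+v)-D_i(s)\big)-\big(D_i(t)-D_i(t-v)\big).
\]
Then $H(s+v)+H(t-v)-H(s)-H(t)=\sum_i2^iV_i$. If this sum is at least $2^j$, one of $s+v$ and $t-v$ is the required point. Given $\cF$, the $V_i$ are independent integers. They are also symmetric, as we see by exchanging the two subintervals of length $v$. So the sum is at least $2^j$ with conditional probability at least $\frac14\PP{V_j\ne0\mid\cF}$.

Let $x=\ell2^{-j}\le1$. If $D_j(s)\ne D_j(t)$, then $D_j$ surely jumps in the gap. Otherwise it jumps with conditional probability at least $x^2e^{-2x}\ge x^2/8$, since $x^2e^{-2x}$ is the unconditional probability of one jump in each direction. Given the numbers of jumps in each direction, the jump times are independent and uniform. A given jump contributes $1$, $-1$ or $0$ to $V_j$, each with probability at most $1/2$. So when there is a jump, $V_j\ne0$ with probability at least $1/2$. Multiplying the three factors gives $x^2/64$.
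\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma=(1-\delta_0)/3$ and $L=\log(n/q)$. By choosing $c$ small, we may assume that $L$ exceeds any given constant depending on $\gamma$. The constants $c_1,c_2,c_3>0$ below depend only on $\gamma$. Fix a power of two $B\ge128/\gamma$. Let $\cB$ be the set of powers of two in $[\sqrt{nq},n/2]$, so that $L/4\le|\cB|\le L/2$.

When the algorithm has chosen $\hat t$, we also evaluate $n$, $\hat t$, and those of the points $\hat t\pm b$ and $\hat t\pm b/2$, for $b\in\cB$, that lie in $[0,n]$. This adds at most $3L$ evaluations and leaves the output unchanged.

Consider the event that the algorithm succeeds, that it makes at most $q/\gamma$ evaluations of its own, and that at least half of the elements of $\cB$ are good. By Lemma~\ref{lem:good} and two applications of Markov's inequality, its probability is at least $1-\delta_0-2\gamma=\gamma$. On this event $\hat t=\tau$, and the number of gaps is at most $G\triangleq q/\gamma+3L$. Since $L$ is large and $q\ge1$, every $b\in\cB$ satisfies $b\ge q2^{L/2}\ge4G$.

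For a good $b$, let $I_b$ be $[\tau-b,\tau-b/2]$ or $[\tau+b/2,\tau+b]$, on a side that makes $b$ good. The intervals $I_b$ do not overlap, and each is a union of gaps, say $n_b$ of them. Gaps of length $1$ have total length at most $G\le b/4$. So the gaps in $I_b$ of length $\ell_g\ge2$ have total length at least $b/4$.

The walk is above $M-Bb$ at both ends of each such gap. Lemma~\ref{lem:spike} with $2^j=4Bb$ then gives $p_g\ge c_1(\ell_g/b)^2$. We apply the Cauchy--Schwarz inequality within each $I_b$ and then across the good scales, using $\sum_bn_b\le G$:
\begin{equation}\label{eq:cs}
\sum_gp_g\ \ge\ \sum_{b\text{ good}}\frac{c_1}{16\,n_b}\ \ge\ \frac{c_1}{16}\cdot\frac{(L/8)^2}G\ =\ \frac{c_2L^2}G.
\end{equation}
By~\eqref{eq:fail}, $\delta\ge c_3L^2/(q+L)$. As $\delta\le1$ and $L$ is large, this forces $q\ge L$. Hence $\delta\ge c_3L^2/(2q)$.
\end{proof}

Finally, we transfer both bounds to continuous time.

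\begin{proof}[Proof of Theorem~\ref{thm:levy}]
Let $W$ be a L\'evy process and let $\eps\le1/2$. Split $W$ into its jumps of absolute size above $1$, a linear drift and a square-integrable martingale. Bounding the three parts separately gives
\[
\PP{\sup_{t\le1/n}|W(t)|\ge\eps/2}\le\frac{\sqrt\kappa}{n\eps^2}
\]
for some $\kappa\ge2$ that depends only on the law of $W$.

Let $\cD$ be the event that, on each interval $[i/n,(i+1)/n]$, every value of $W$ is within $\eps$ of one of the two endpoint values. Suppose that this fails on some interval. Then $W$ moves more than $\eps$ away from $W(i/n)$ in that interval. After the first time it does so, it moves by at least $\eps/2$ again before the interval ends. The strong Markov property and a union bound give
\begin{equation}\label{eq:disc}
\PP{\cD^c}\le n\Big(\frac{\sqrt\kappa}{n\eps^2}\Big)^2=\frac\kappa{n\eps^4}.
\end{equation}

(a) Take $n=\lceil2\kappa/(\delta\eps^4)\rceil$, and run \OOW on $S_t=W(t/n)$ with error probability $\delta/2$. On $\cD$, the maximum over the grid is within $\eps$ of the supremum. By~\eqref{eq:disc}, the algorithm is $(\eps,\delta)$-correct. The proof of Corollary~\ref{cor:minimax} bounds its cost by $C\delta^{-1}\log^2(\kappa/\eps)$.

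(b) Take $W=H$, let $\eps$ and $\delta$ be small, and put $L=\log(1/\eps)$. Let $n$ be the power of two in $[\eps^{-5},2\eps^{-5})$, so that $\PP{\cD^c}\le1/10$. Multiply time and space by $n$, which preserves the law of $H$. We are now optimizing $H$ on $[0,n]$ with tolerance $\eps n$. We keep $M$ and $\tau$ for the maximum and the maximizer over the integers. Let $\cB$ be the set of powers of two in $[3\eps n,n/2]$, so that $L/4\le|\cB|\le L$, and let $B=2^{11}$.

Consider an $(\eps,\delta)$-correct algorithm that makes $q<\infty$ evaluations in expectation. After it stops, we run \OOW on the integers with error probability $1/10$ and obtain a point $\tilde t$. By Corollary~\ref{cor:minimax}, this costs $\cO(L^2)$ evaluations. We then evaluate $n$, $\hat t$, and those of the points $\tilde t\pm b$ and $\tilde t\pm b/2$, for $b\in\cB$, that lie in $[0,n]$. The output remains $\hat t$.

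With probability at least $1-\delta-4/10\ge1/2$, the original algorithm succeeds within $10q$ evaluations, $\tilde t=\tau$, the event $\cD$ holds, and at least half of the elements of $\cB$ are good. There are then $G=\cO(q+L^2)$ gaps. Define $I_b$ as before. By $\cD$, we have $H>M-Bb-\eps n$ throughout $I_b$, and $H(\hat t)\le M+\eps n$.

In any gap of $I_b$, the spike of Lemma~\ref{lem:spike} with $2^j=4Bb$ rises above
\[
M+Bb-\eps n\ \ge\ M+2\eps n\ \ge\ H(\hat t)+\eps n,
\]
so it makes the algorithm fail. Hence $p_g\ge c_1(\ell_g/b)^2$ for all of these gaps, and~\eqref{eq:cs} holds again, now with absolute constants. By~\eqref{eq:fail}, $\delta\ge c_4L^2/(q+L^2)$ for an absolute constant $c_4>0$. When $\delta\le c_4/2$, this gives $q\ge c_4L^2/(2\delta)$.
\end{proof}

\section{Conclusion and directions for further work}

Random order of the increments is enough to make the maximum of a walk easy to find. A beam search that knows nothing about the law needs $\cO(\delta^{-1}\log^2(\delta n))$ evaluations, and in the worst case an algorithm that knows the law does no better. The two logarithms have separate causes. One is the number of scales. The other is the width of the beam, which must grow with the number of scales because each of them can hide the maximum with probability of order $1/R$.

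We leave two questions open.
\begin{enumerate}
\item For light-tailed laws, the factor $1/\delta$ can be greatly reduced, as \OOB shows. Can one algorithm approach the best dependence on $\delta$ for each law in a broad class, such as the stable laws, without being told the law?
\item For independent increments with different and unknown laws, no fast search exists: adjacent deterministic steps $+1$ and $-1$ can be hidden anywhere among zeros. Is a polylogarithmic search always possible when the laws are known? Our proof moves increments from one time to another, so this case would need a different argument.
\end{enumerate}

\end{document}
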